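\documentclass[12pt]{article}

\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Performance Analysis on Arbitrary Proper Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the H-infinity norm of stable linear systems without direct term that are monotone with respect to proper input, state and output cones, none of which need be self-dual. First, we prove that the H-infinity norm is at most $1+\frac{\pi}{2}(\rho-1)$ times the static gain, where $\rho\geq 1$ is an explicit function of the maximal angles of the output cone and of the dual of the input cone. The state cone and the dimensions do not enter. No pair of input and output cones admits a factor below $\rho$, and $\pi/2$ is the smallest constant that is valid for all pairs. Next, we obtain a bounded real lemma in which a Hurwitz test and a nonsymmetric Riccati inequality, known from the self-dual case, certify the H-infinity norm up to the same factor, again with the optimal constant. Finally, we show that the full list of equivalences known for self-dual cones extends to all systems with given input and output cones exactly when the former contains its dual and the latter is contained in its dual.
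\end{abstract}

\section{Introduction} \label{sec:intro}
A linear system is called monotone if its state and output stay in prescribed cones whenever its input and initial state are chosen from prescribed cones \cite{angeli}. The best understood instance is that of positive systems, where every cone is a nonnegative orthant. For these, $H_\infty$ analysis is unusually simple. The norm coincides with the static gain \cite{rantzer}, and a bound on it can be certified by a diagonal solution to a linear matrix inequality \cite{tanaka2011}, or even by a nonsymmetric one \cite{ebihara}. It is natural to ask how much of this simplicity is left when the cones are arbitrary.

The answers in the literature are of two kinds. Results of the first kind allow general proper cones but measure performance by a quantity adapted to them. Examples are the gains induced by cone linear absolute norms \cite{shen2017gain}, the integral linear constraints of \cite{vladu2026}, and the spectral radius of the transfer function, which peaks at zero frequency \cite{tanaka2013}; see also the KYP lemma in \cite{lu}. The $H_\infty$ norm itself can exceed the static gain \cite[Chapter 4]{tanaka2012}. Results of the second kind keep the $H_\infty$ norm but restrict the cones. Shen and Lam \cite{shen2017brl} treat symmetric cones. Vladu \cite{vladu}, whose work is our starting point, requires only that the input, state and output cones be self-dual. Under this assumption, \cite[Theorem 2]{vladu} shows that a strict $H_\infty$ bound is equivalent to each of the following: stability of a block matrix $L$, existence of a cone-preserving stabilizing Riccati solution (by way of \cite{vladurantzer}), feasibility of a nonsymmetric Riccati inequality, and feasibility of two conic inequalities. Moreover, the norm equals the static gain \cite[Theorem 3]{vladu}. Self-duality is also the standing assumption in the recent stability results of \cite{mason}.

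Here we keep the $H_\infty$ norm and drop self-duality altogether. Let $K_u$ and $K_z$ be proper input and output cones, let $\alpha(K)$ be the maximal angle of a cone $K$, and put
$$\rho=\max\Big\{1,\tan\frac{\alpha(K_u^*)}{2}\Big\}\cdot\max\Big\{1,\tan\frac{\alpha(K_z)}{2}\Big\}.$$
We show that the worst ratio $\kappa$ of $H_\infty$ norm to static gain, over all stable monotone systems with these input and output cones, satisfies
$$\rho\;\leq\;\kappa\;\leq\;1+\frac{\pi}{2}(\rho-1).$$
The lower bound is an equality for a large class of cones. The constant $\pi/2$ cannot be lowered, as is shown by cones of growing dimension and angle. As a consequence, we obtain a bounded real lemma on arbitrary proper cones: a) stability of $L$ and the nonsymmetric Riccati inequality certify the norm up to the factor on the right, with $\pi/2$ again optimal, b) for $\rho=1$ all the tests of \cite{vladu} are exact, whatever the state cone, once its dual is inserted in the proper places, and c) for $\rho>1$ the equivalence breaks down. Theorems 2 and 3 of \cite{vladu} are thus contained in the case $\rho=1$.

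The closest general estimate that we know of comes from the theory of ordered Banach spaces \cite{batty}. In our notation, \cite[Theorem 4.2(3)]{messerschmidt} gives $\norm{X}\leq\rho\norm{Y}$ whenever $X,Y$ are real and both of $Y\pm X$ map $K_u$ into $K_z$. Applied to the real and imaginary parts of the frequency response, this yields $\kappa\leq2\rho$, which has the wrong constant and does not recover the self-dual case. Our proof starts from the same kind of order domination, but applies it to the worst sinusoidal signals and then accounts separately for the mean and the higher harmonics of the dominating signals.

Section \ref{sec:prel} collects notation and known facts. The results are stated in Section \ref{sec:results}, illustrated in Section \ref{sec:example} and proved in Section \ref{sec:proofs}. Section \ref{sec:conclusions} sums up and records what is left open.

\section{Preliminaries} \label{sec:prel}
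This section fixes the notation and quotes the results on which we rely.

Vectors carry the Euclidean norm and matrices the spectral norm, both written $\norm{\cdot}$. The transpose is $M^T$, also for complex $M$, and the conjugate transpose is $M^H$. The Kronecker product is $\otimes$, and $e_1$ is the first standard basis vector. For symmetric matrices, $\succ$ and $\succeq$ refer to positive definiteness and semidefiniteness. A square matrix is Hurwitz if its spectrum lies in the open left half-plane.

A cone $K\subseteq\R^n$ is proper if it is closed, convex, pointed and has an interior point. Its dual $K^*=\{y\mid y^Tx\geq0\text{ for all }x\in K\}$ is then proper, and $K^{**}=K$. We write $x\succ_K0$ or $-x\prec_K0$ if $x$ is interior to $K$. The cone is subdual if $K\subseteq K^*$ and self-dual if $K=K^*$. We call it axially symmetric if $(2\eta\eta^T-I)K=K$ for some unit vector $\eta\in K^*$. The epigraph of any norm is an example.

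The maximal angle $\alpha(K)$ of a proper cone is the largest angle between two of its unit vectors, see \cite{iusem}. It is attained by compactness, and it is less than $\pi$ because $K$ is pointed. We set
$$\tau(K)=\max\{1,\tan(\alpha(K)/2)\},$$
so that $\tau(K)=1$ if and only if $K$ is subdual.

A matrix $A$ is cross-positive on $K$ if $y^TAx\geq0$ for all orthogonal pairs $x\in K$, $y\in K^*$. We need two standard facts about such matrices.
\begin{lemma} \label{lem:cross} \cite{schneider1970,schneider2006}
Let $K\subseteq\R^n$ be a proper cone and $A\in\R^{n\times n}$.
\begin{enumerate}
\item[a)] $A$ is cross-positive on $K$ if and only if $e^{At}K\subseteq K$ for all $t\geq0$.
\item[b)] If $A$ is cross-positive on $K$, then it is Hurwitz if and only if $Ax\prec_K0$ for some $x\succ_K0$.
\end{enumerate}
\end{lemma}

Throughout, we consider the system
\begin{equation} \label{eq:sys}
\dot x=Ax+Bu,\qquad z=Cx,
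\end{equation}
with $x(t)\in\R^n$, $u(t)\in\R^m$ and $z(t)\in\R^l$. Its impulse response is $g(t)=Ce^{At}B$ and its transfer function is $G(s)=C(sI-A)^{-1}B$. We call the system stable if $A$ is Hurwitz, and then $\norm{G}_\infty=\sup_\omega\norm{G(i\omega)}$. The classical bounded real lemma will be used in the following form.
\begin{lemma} \label{lem:brl} \cite[Corollary 12.3]{zhou}
For $A$ Hurwitz and $\gamma>0$, each of the following is equivalent to $\norm{G}_\infty<\gamma$.
\begin{enumerate}
\item[a)] The matrix $H=\begin{pmatrix}A&\gamma^{-2}BB^T\\-C^TC&-A^T\end{pmatrix}$ has no eigenvalue on the imaginary axis.
\item[b)] There is a symmetric $P\succeq0$ such that $A+\gamma^{-2}BB^TP$ is Hurwitz and
\begin{equation} \label{eq:ric}
\gamma^{-2}PBB^TP+A^TP+PA+C^TC=0.
\end{equation}
\item[c)] There is a symmetric $P\succ0$ for which the left side of (\ref{eq:ric}) is negative definite.
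\end{enumerate}
\end{lemma}

\section{Results} \label{sec:results}
Subsection \ref{subsec:gain} compares the $H_\infty$ norm with the static gain, and Subsection \ref{subsec:brl} turns the comparison into a bounded real lemma. We use the algebraic description of monotonicity, which is equivalent to the one in terms of trajectories \cite{shen2017gain}.
\begin{definition} \label{def:monotone}
Let $K_u\subseteq\R^m$, $K_x\subseteq\R^n$ and $K_z\subseteq\R^l$ be proper cones. System (\ref{eq:sys}) is monotone with respect to $(K_u,K_x,K_z)$ if $A$ is cross-positive on $K_x$, $BK_u\subseteq K_x$ and $CK_x\subseteq K_z$. We write $\mathcal S(K_u,K_z)$ for the class of stable systems, of any state dimension, that are monotone with respect to $(K_u,K_x,K_z)$ for some proper $K_x$.
\end{definition}
Whenever $K_u$ and $K_z$ are given, we let
$$\rho=\tau(K_u^*)\,\tau(K_z).$$
Thus $\rho=1$ if and only if $K_u^*\subseteq K_u$ and $K_z\subseteq K_z^*$.

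\subsection{Static Gain Analysis} \label{subsec:gain}
The central estimate holds even when the static gain is measured only along the cones. For $M\in\R^{l\times m}$, define
$$\norm{M}_+=\max\{y^TMu\mid u\in K_u,\ y\in K_z^*,\ \norm{u}\leq1,\ \norm{y}\leq1\}.$$
\begin{theorem} \label{thrm:gain}
Let system (\ref{eq:sys}) be stable and monotone with respect to proper cones $(K_u,K_x,K_z)$. Then
$$\norm{G}_\infty\leq\Big(1+\frac\pi2(\rho-1)\Big)\norm{G(0)}_+\leq\Big(1+\frac\pi2(\rho-1)\Big)\norm{G(0)}.$$
\end{theorem}
\begin{proof}
Deferred to Section \ref{sec:proofs}.
\end{proof}
To describe the accuracy of this bound, let $\kappa=\kappa(K_u,K_z)$ be the least number such that $\norm{G}_\infty\leq\kappa\norm{G(0)}$ for every system in $\mathcal S(K_u,K_z)$.
\begin{theorem} \label{thrm:sharp}
The following statements hold for proper cones $K_u\subseteq\R^m$ and $K_z\subseteq\R^l$.
\begin{enumerate}
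\item[a)] Every pair satisfies $\rho\leq\kappa\leq1+\frac\pi2(\rho-1)$.
\item[b)] If each of $K_u^*$ and $K_z$ is subdual or axially symmetric, then $\kappa=\rho$.
\item[c)] The supremum of $\kappa/\rho$ over all pairs, in all dimensions, is $\pi/2$. In particular, a) becomes false if $\pi/2$ is replaced by a smaller constant.
\item[d)] The supremum of $\kappa/\rho$ over all pairs with $m=1$ or $l=1$ is $\pi/(2\sqrt2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Deferred to Section \ref{sec:proofs}.
\end{proof}
Two comments on the scope of Theorem \ref{thrm:gain} are in order.
\begin{remark}
Lemma \ref{lem:angle} a) below shows that $\tau(K_1\times\dots\times K_k)=\max_j\tau(K_j)$. For a network whose input and output cones are products of local cones, the factor in Theorem \ref{thrm:gain} is therefore fixed by the worst local cones and does not grow with the size of the network.
\end{remark}
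\begin{remark}
The proof of Theorem \ref{thrm:gain} uses the realization only to obtain $g(t)K_u\subseteq K_z$. It applies unchanged to $G(s)=\int_{[0,\infty)}e^{-st}g(t)\dd\mu(t)$, where $\mu$ is a positive Borel measure and $g$ is any $\mu$-integrable function with this property. Cone-preserving direct terms, delays and discrete-time systems are thereby covered.
\end{remark}

\subsection{Performance Analysis} \label{subsec:brl}
We now state the bounded real lemma. When $K_x$ is self-dual, conditions (i)--(v) below are those of \cite[Theorem 2]{vladu}, with the same numbering.
\begin{theorem} \label{thrm:brl}
Let system (\ref{eq:sys}) be stable and monotone with respect to proper cones $(K_u,K_x,K_z)$. For $\gamma>0$, consider the following conditions.
\begin{enumerate}
\item[(i)] $\norm{G}_\infty<\gamma$.
\item[(ii)] The matrix $L=\begin{pmatrix}A&\gamma^{-2}BB^T\\C^TC&A^T\end{pmatrix}$ is Hurwitz.
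\item[(iii)] Equation (\ref{eq:ric}) has a solution $P\in\R^{n\times n}$ with $PK_x\subseteq K_x^*$ for which $A+\gamma^{-2}BB^TP$ is Hurwitz.
\item[(iv)] Some $P\in\R^{n\times n}$ with $P+P^T\succ0$ satisfies
\begin{equation} \label{eq:ineq}
\gamma^{-2}PBB^TP^T+A^TP^T+PA+C^TC\prec0.
\end{equation}
\item[(v)] Some $p\succ_{K_x}0$ and $q\succ_{K_x^*}0$ satisfy
$$Ap+\gamma^{-2}BB^Tq\prec_{K_x}0,\qquad C^TCp+A^Tq\prec_{K_x^*}0.$$
\item[(vi)] $\norm{G(0)}<\gamma$.
\end{enumerate}
Then:
\begin{enumerate}
\item[a)] Condition (iii) implies (i), and (i) implies (ii), (iv) and (vi). Conversely, each of (ii), (iv) and (vi) implies
$$\norm{G}_\infty<\Big(1+\frac\pi2(\rho-1)\Big)\gamma.$$
\item[b)] If $\rho=1$, all six conditions are equivalent.
\end{enumerate}
\end{theorem}
\begin{proof}
Deferred to Section \ref{sec:proofs}.
\end{proof}
Neither the constant in a) nor the hypothesis in b) can be improved.
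\begin{theorem} \label{thrm:converse}
With the conditions numbered as in Theorem \ref{thrm:brl}, the following hold.
\begin{enumerate}
\item[a)] For all proper $K_u,K_z$ and every $c<\rho$, there are a system in $\mathcal S(K_u,K_z)$ and a $\gamma>0$ such that (ii), (iv) and (vi) hold but $\norm{G}_\infty>c\gamma$.
\item[b)] For every $c<\pi/2$, there are proper cones $K_u,K_z$, a system in $\mathcal S(K_u,K_z)$ and a $\gamma>0$ such that (ii), (iv) and (vi) hold but $\norm{G}_\infty>c\rho\gamma$.
\item[c)] For all proper $K_u,K_z$ with $\rho>1$, there is a system in $\mathcal S(K_u,K_z)$, with state cone $\R^2_+$ and $G\neq0$, that satisfies (v) for every $\gamma>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Deferred to Section \ref{sec:proofs}.
\end{proof}
Taken together, the theorems identify the cones on which the self-dual theory remains exact.
\begin{corollary} \label{cor:exact}
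For proper cones $K_u$ and $K_z$, the following are equivalent.
\begin{enumerate}
\item[a)] $K_u^*\subseteq K_u$ and $K_z\subseteq K_z^*$.
\item[b)] $\norm{G}_\infty=\norm{G(0)}$ for every system in $\mathcal S(K_u,K_z)$.
\item[c)] Conditions (i)--(v) are equivalent for every $\gamma>0$, every proper $K_x$ and every stable system that is monotone with respect to $(K_u,K_x,K_z)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Deferred to Section \ref{sec:proofs}.
\end{proof}
\begin{remark}
The proof of Theorem \ref{thrm:brl} also shows that the matrix in (iii) is unique, symmetric and positive semidefinite, although symmetry is not imposed.
\end{remark}
\begin{remark}
The steps (iii) $\Rightarrow$ (i) and (ii) $\Leftrightarrow$ (v) follow \cite{vladu}, with $K_x\times K_x^*$ in place of $K_x\times K_x$. The remaining arguments of \cite{vladu} rest on the cross-positivity of $L$, which can fail when $\rho>1$. Theorem \ref{thrm:gain} takes over its role.
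\end{remark}

\section{Illustrative Examples} \label{sec:example}
The first example concerns the exact case of Theorem \ref{thrm:brl}. The second shows how the static gain loses accuracy as the output cone widens.

\subsection{A State Cone That Cannot Be Made Self-dual}
Let $K_u=K_z=\R^4_+$, $K_x=\{x\in\R^3\mid |x_2|+|x_3|\leq x_1\}$ and
$$A=\begin{pmatrix}-1&0&0\\0&-3&-2\\0&2&-3\end{pmatrix},\quad
B=\begin{pmatrix}1&1&1&1\\1&-1&0&0\\0&0&1&-1\end{pmatrix},\quad
C=\begin{pmatrix}1&1&1\\1&1&-1\\1&-1&1\\1&-1&-1\end{pmatrix}.$$
Along $\dot x=Ax$, the quantity $|x_2|+|x_3|$ decays at least as fast as $e^{-t}$, so $A$ is cross-positive on $K_x$. Since $BK_u=K_x=\{x\mid Cx\in K_z\}$, the system is monotone and no other state cone is possible. A self-dual polyhedral cone in $\R^3$ has an odd number of extreme rays \cite{barker}, whereas $K_x$ has four. Hence no change of state coordinates makes $K_x$ self-dual.

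Still, $\rho=1$ and Theorem \ref{thrm:brl} b) applies. With $p=e_1$ and $q=\gamma e_1$, the two left sides in (v) are $(4/\gamma-1)e_1$ and $(4-\gamma)e_1$, so all six conditions hold for $\gamma>4$. As $G(0)$ multiplies the all-ones vector by $4$, we get $\norm{G}_\infty=4$.

\subsection{Circular and Triangular Output Cones}
Let $K_u=K_x=\{x\in\R^3\mid (x_2^2+x_3^2)^{1/2}\leq x_1\}$, fix $\omega_0\geq c>1$, and take
$$A=\begin{pmatrix}-1&0&0\\0&-1&-\omega_0\\0&\omega_0&-1\end{pmatrix},\qquad B=I,\qquad C=\diag(1,c,c),\qquad K_z=CK_x.$$
This system is monotone, and $\alpha(K_z)=2\arctan c$ gives $\rho=c$. The singular values of $G(i\omega)$ are $1/|1+i\omega|$ and $c/|1+i(\omega\pm\omega_0)|$. Thus $\norm{G(0)}=1$ and $\norm{G}_\infty=c$. By Theorem \ref{thrm:sharp} b), no system in $\mathcal S(K_u,K_z)$ has a larger ratio.

Without axial symmetry, $\kappa$ can exceed $\rho$ already for three outputs. Let $K_u=\R_+$, and let $K_z$ be generated by $z_k=(1,2\cos\theta_k,2\sin\theta_k)^T$, where $\theta_k=2\pi k/3$ and $k=0,1,2$. We use tools from Section \ref{sec:proofs}. For fixed $a$, the norm on the parallelepiped $\{b\mid a\pm b\in K_z\}$ is largest at a vertex, where $a+b$ and $a-b$ involve disjoint sets of generators. By Lemma \ref{lem:angle} a) and its proof, $\tau(K_z)$ is therefore determined by the largest angle between a generator and a vector in the opposite face. Its cosine is $-1/\sqrt{10}$, so $\rho=(1+\sqrt{10})/3\approx1.387$.

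On the other hand, Lemma \ref{lem:realize} applied to $M(\theta)=\frac13\sum_k\Phi_d(\theta-\theta_k)z_k$, with $\Phi_d$ the Fej\'er kernel (\ref{eq:fejer}), gives $\kappa\geq\sqrt2\,d/(d+1)$ for every $d$. The matrix $\diag(\sqrt2,1,1)$ makes the $z_k$ orthogonal, so (\ref{eq:scale}) gives $\kappa\leq\sqrt2$. Hence $\kappa=\sqrt2>\rho$.

\section{Proofs} \label{sec:proofs}
We begin with the upper bounds and then construct the systems that show their sharpness. The first lemma identifies $\tau(K)$ with what is called the constant of absolute normality of $K$. Apart from continuity, its second part is an instance of the known duality between normality and conormality \cite{batty}, \cite[Theorem 3.7]{messerschmidt}; we include the short proof.

\begin{lemma} \label{lem:angle}
Let $K\subseteq\R^n$ be a proper cone and $\tau=\tau(K)$.
\begin{enumerate}
\item[a)] If $a+b\in K$ and $a-b\in K$, then $\norm b\leq\tau\norm a$. Equality holds for some such pair with $\norm a=1$.
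\item[b)] There is a continuous map $W:\R^n\to\R^n$ with $W(y)\pm y\in K^*$ and $\norm{W(y)}\leq\tau\norm y$ for all $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
a) Put $c=\max\{0,-\cos\alpha(K)\}$, so that $\tau^2=(1+c)/(1-c)$. Then
$$\norm a^2-\norm b^2=(a+b)^T(a-b)\geq-c\norm{a+b}\norm{a-b}\geq-c(\norm a^2+\norm b^2),$$
which rearranges to the claim. If $c=0$, equality holds for $a=b\in K$. If $c>0$, it holds when $a\pm b$ are unit vectors at the maximal angle. In both cases we may rescale so that $\norm a=1$.

b) We claim that the closed convex set $S(y)=\{w\mid w\pm y\in K^*\}$ contains a point of norm at most $\tau\norm y$. Otherwise the compact convex set $\{(w+y,w-y)\mid\norm w\leq\tau\norm y\}$ is disjoint from $K^*\times K^*$. Strict separation gives $z_1,z_2\in K$ with $z_1^T(w+y)+z_2^T(w-y)<0$ whenever $\norm w\leq\tau\norm y$. Maximizing over $w$, we find
$$\tau\norm y\norm{z_1+z_2}<(z_2-z_1)^Ty\leq\norm y\norm{z_1-z_2},$$
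contrary to a). So the unique point $W(y)$ of least norm in $S(y)$ obeys the bound.

For continuity, choose $\eta$ such that the closed unit ball about $\eta$ lies in $K^*$. If $y_k\to y$, then $W(y)+\norm{y_k-y}\eta\in S(y_k)$, so $\limsup\norm{W(y_k)}\leq\norm{W(y)}$. Every limit point of the bounded sequence $W(y_k)$ lies in $S(y)$ and must therefore equal $W(y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm:gain}]
By Lemma \ref{lem:cross} a), $g(t)K_u\subseteq K_z$ for all $t\geq0$. Write $N=\norm G_\infty$ and $\delta=\norm{G(0)}_+$, so that $0\leq\delta\leq\norm{G(0)}\leq N$. We may assume $N>0$. Fix a frequency $\omega$ and let $\nu=\norm{G(i\omega)}$.

For continuous $2\pi$-periodic functions $a:\R\to\R^l$ and $b:\R\to\R^m$, with Fourier coefficients $a_j$ and $b_j$, define
$$F_{a,b}(\theta)=\int_0^\infty\frac1{2\pi}\int_0^{2\pi}a(\phi)^Tg(t)\,b(\phi+\theta-\omega t)\dd\phi\dd t.$$
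This expression is bilinear in $(a,b)$, and it is nonnegative if $a$ takes values in $K_z^*$ and $b$ in $K_u$. By Parseval's identity, the inner average is $\sum_ja_j^Hg(t)b_je^{ij(\theta-\omega t)}$. Since $\sum_j\norm{a_j}\norm{b_j}<\infty$ and $g$ is integrable, termwise integration gives the absolutely convergent series
\begin{equation} \label{eq:series}
F_{a,b}(\theta)=\sum_{j\in\mathbb Z}a_j^HG(ij\omega)b_j\,e^{ij\theta}.
\end{equation}

Choose complex unit vectors $\hat u,\hat y$ with $\hat y^HG(i\omega)\hat u=\nu$, and set
$$u(\phi)=\sqrt2\operatorname{Re}(\hat ue^{i\phi}),\qquad y(\phi)=\sqrt2\operatorname{Re}(\hat ye^{i\phi}).$$
Both $\norm{u}^2$ and $\norm{y}^2$ have mean $1$, and (\ref{eq:series}) gives $F_{y,u}(\theta)=\nu\cos\theta$. Lemma \ref{lem:angle} b), applied to $K_u^*$ and to $K_z$, provides continuous $2\pi$-periodic functions $v$ and $w$ such that
\begin{align*}
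v(\phi)\pm u(\phi)&\in K_u,&\norm{v(\phi)}&\leq\tau(K_u^*)\norm{u(\phi)},\\
w(\phi)\pm y(\phi)&\in K_z^*,&\norm{w(\phi)}&\leq\tau(K_z)\norm{y(\phi)}.
\end{align*}
By the Cauchy--Schwarz inequality and Parseval's identity,
\begin{equation} \label{eq:budget}
\sum_{j\in\mathbb Z}\norm{w_j}\norm{v_j}\leq\rho.
\end{equation}
Further, $2(F_{w,v}\pm F_{y,u})=F_{w+y,\,v\pm u}+F_{w-y,\,v\mp u}\geq0$, and so
\begin{equation} \label{eq:major}
F_{w,v}(\theta)\geq\nu|\cos\theta|\quad\text{for all }\theta.
\end{equation}

The functions $v$ and $w$ take values in $K_u$ and $K_z^*$, so their means $v_0$ and $w_0$ lie in these cones as well. With $\beta=\norm{w_0}\norm{v_0}$, we thus have $w_0^TG(0)v_0\leq\delta\beta$. We now use (\ref{eq:major}) twice. Averaging it over $\theta$ isolates the term $j=0$ in (\ref{eq:series}):
\begin{equation} \label{eq:mean}
\frac2\pi\nu\leq\delta\beta.
\end{equation}
Evaluating it at $\theta=0$, and bounding the terms $j\neq0$ by means of $\norm{G(ij\omega)}\leq N$ and (\ref{eq:budget}), gives
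\begin{equation} \label{eq:peak}
\nu\leq\delta\beta+N(\rho-\beta),\quad\text{that is,}\quad(N-\delta)\beta\leq N\rho-\nu.
\end{equation}
Multiply (\ref{eq:mean}) by $N-\delta\geq0$ and insert (\ref{eq:peak}) to eliminate $\beta$:
$$\frac2\pi\nu(N-\delta)\leq\delta(N\rho-\nu).$$
This holds at every frequency, so we may let $\nu\to N$. Division by $N$ leaves $\frac2\pi(N-\delta)\leq\delta(\rho-1)$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm:brl}]
For $\operatorname{Re}s\geq0$, a Schur complement and the rule $\det(I-XY)=\det(I-YX)$ give
\begin{equation} \label{eq:det}
\det(sI-L)=\det(sI-A)^2\det\big(I-\gamma^{-2}G(s)^TG(s)\big).
\end{equation}
The first four steps make no use of the cones.

\underline{$(iii)\Rightarrow(i)$}: Equation (\ref{eq:ric}) says that
\begin{equation} \label{eq:graph}
H\begin{pmatrix}I\\P\end{pmatrix}=\begin{pmatrix}I\\P\end{pmatrix}(A+\gamma^{-2}BB^TP).
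\end{equation}
Hence $H$ has $n$ eigenvalues in the open left half-plane. Since $H$ is Hamiltonian, the other $n$ are their negatives, and Lemma \ref{lem:brl} a) gives (i). Moreover, (\ref{eq:graph}) identifies the graph of $P$ with the stable invariant subspace of $H$. So $P$ is unique and coincides with the matrix in Lemma \ref{lem:brl} b).

\underline{$(i)\Rightarrow(ii),(iv),(vi)$}: Condition (vi) is immediate, and (iv) follows from Lemma \ref{lem:brl} c). By the maximum principle, $\norm{G(s)^TG(s)}<\gamma^2$ for $\operatorname{Re}s\geq0$, so (\ref{eq:det}) yields (ii).

\underline{$(ii)\Rightarrow(vi)$}: Suppose that $\norm{G(0)}\geq\gamma$. Since $G(s)\to0$ as $s\to\infty$, there is a real $s\geq0$ with $\norm{G(s)}=\gamma$. As $G(s)$ is real, $\gamma^2$ is an eigenvalue of $G(s)^TG(s)$. By (\ref{eq:det}), $s$ is an eigenvalue of $L$, so (ii) fails.

\underline{$(iv)\Rightarrow(vi)$}: Let $u\neq0$ and $x=-A^{-1}Bu$, so that $G(0)u=Cx$. If $x\neq0$, evaluating the quadratic form in (\ref{eq:ineq}) at $x$ gives
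$$\norm{Cx}^2<2u^TB^TP^Tx-\gamma^{-2}\norm{B^TP^Tx}^2\leq\gamma^2\norm u^2.$$
If $x=0$, then $\norm{Cx}<\gamma\norm u$ holds trivially.

By Theorem \ref{thrm:gain}, (vi) implies the bound in a), and a) is proved. From now on let $\rho=1$, that is, $K_u^*\subseteq K_u$ and $K_z\subseteq K_z^*$. By a), conditions (i), (ii), (iv) and (vi) are equivalent and follow from (iii). Two steps remain.

\underline{$(i)\Rightarrow(iii)$}: Take $P$ from Lemma \ref{lem:brl} b) and let $x_0\in K_x$. We must show that $Px_0\in K_x^*$. Put $x(t)=e^{(A+\gamma^{-2}BB^TP)t}x_0$, $z=Cx$ and $\lambda=Px$. These functions decay exponentially, and by (\ref{eq:graph}),
$$\dot x=Ax+\gamma^{-2}BB^T\lambda,\qquad\dot\lambda=-A^T\lambda-C^Tz.$$
The second equation gives
\begin{equation} \label{eq:costate}
\lambda(t)=\int_t^\infty e^{A^T(s-t)}C^Tz(s)\dd s.
\end{equation}
Let $\mathcal G$ be convolution with $g$ on $L_2[0,\infty)$. Its norm is $\norm G_\infty<\gamma$, and its adjoint is $(\mathcal G^*z)(t)=\int_t^\infty g(s-t)^Tz(s)\dd s$. Thus $B^T\lambda=\mathcal G^*z$, and the first equation gives $z=f+\gamma^{-2}\mathcal G\mathcal G^*z$ with $f(t)=Ce^{At}x_0\in K_z$. Therefore
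$$z=\sum_{k=0}^\infty\gamma^{-2k}(\mathcal G\mathcal G^*)^kf\quad\text{in }L_2.$$
Now $\mathcal G^*$ maps functions with values in $K_z\subseteq K_z^*$ to functions with values in $K_u^*\subseteq K_u$, and $\mathcal G$ maps the latter to functions with values in $K_z$. These form a closed convex cone in $L_2$, so $z$ takes values in $K_z\subseteq K_z^*$. Since $e^{A^Ts}C^TK_z^*\subseteq K_x^*$, (\ref{eq:costate}) gives $Px_0=\lambda(0)\in K_x^*$.

\underline{$(ii)\Leftrightarrow(v)$}: By Lemma \ref{lem:cross} b), it suffices to show that $L$ is cross-positive on $K_x\times K_x^*$. Let $(p,q)\in K_x\times K_x^*$ be orthogonal to an element $(q',p')$ of the dual cone $K_x^*\times K_x$. Then $q'^Tp=q^Tp'=0$, and
$$\begin{pmatrix}q'\\p'\end{pmatrix}^TL\begin{pmatrix}p\\q\end{pmatrix}=q'^TAp+q^TAp'+\gamma^{-2}(B^Tq')^T(B^Tq)+(Cp')^T(Cp).$$
The first two terms are nonnegative because $A$ is cross-positive. The last two are nonnegative because $B^Tq,B^Tq'\in K_u^*$ and $Cp,Cp'\in K_z$, and these two cones are subdual.
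\end{proof}

We turn to the lower bounds. The next lemma produces a monotone system from a trigonometric polynomial. Below, $r(\theta)=(\cos\theta,\sin\theta)^T$ and $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$, so that $e^{J\phi}r(\theta)=r(\theta+\phi)$. A list of blocks in parentheses denotes a column vector.

\begin{lemma} \label{lem:realize}
Let $K_u,K_z$ be proper cones. Suppose that $M(\theta)=\sum_{|j|\leq k}M_je^{ij\theta}$, $k\geq1$, is real and maps $K_u$ into $K_z$ for all $\theta\in\R$, and that $\norm{M_0}=1$.
\begin{enumerate}
\item[a)] We have $\kappa(K_u,K_z)\geq\norm{M_1}$.
\item[b)] Suppose also that the spectrum of every $M_j^TM_j$ lies in the real interval $(-\infty,1]$. Then for each $c<\norm{M_1}$ there are a system in $\mathcal S(K_u,K_z)$ and a $\gamma>0$ such that (ii), (iv) and (vi) hold and $\norm G_\infty>c\gamma$.
\end{enumerate}
\end{lemma}
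\begin{proof}
Let $\xi(\theta)=(1,r(\theta),r(2\theta),\dots,r(k\theta))\in\R^{2k+1}$, and let $K_x$ be the convex cone generated by the vectors $\xi(\theta)\otimes u$ with $\theta\in\R$ and $u\in K_u$. These vectors span $\R^{(2k+1)m}$. For a fixed $y\succ_{K_u^*}0$, those with $y^Tu=1$ already generate $K_x$, and they form a compact subset of the hyperplane $(e_1\otimes y)^Tx=1$. Hence $K_x$ is proper.

Put $\Omega=\diag(0,J,2J,\dots,kJ)\otimes I_m$. This matrix is skew-symmetric and satisfies $e^{\Omega\phi}(\xi(\theta)\otimes u)=\xi(\theta+\phi)\otimes u$. For $\omega>0$, let
$$A=-I+\omega\Omega,\qquad B=\xi(0)\otimes I_m,$$
and let $C$ be the real matrix with $C(\xi(\theta)\otimes u)=M(\theta)u$ for all $\theta$ and $u$. The system is stable, and by Lemma \ref{lem:cross} a) it is monotone with respect to $(K_u,K_x,K_z)$. Its impulse response is $e^{-t}M(\omega t)$, so its transfer function is
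\begin{equation} \label{eq:Gomega}
G_\omega(s)=\sum_{|j|\leq k}\frac{M_j}{s+1-ij\omega}.
\end{equation}
As $\omega\to\infty$, we have $G_\omega(0)\to M_0$ and $G_\omega(i\omega)\to M_1$. This proves a).

For b), fix $\gamma>1$ with $c\gamma<\norm{M_1}$. By the same limits, (vi) and $\norm{G_\omega}_\infty>c\gamma$ hold for all large $\omega$. We show that the same is true of (iv) and (ii).

Take $P=\gamma^2I+\Omega$, for which $P+P^T\succ0$. The left side of (\ref{eq:ineq}) is $X-2\omega\Omega^T\Omega$, where
$$X=\gamma^{-2}PBB^TP^T-2\gamma^2I+C^TC$$
does not depend on $\omega$. The kernel of $\Omega$ consists of the vectors $x=e_1\otimes u$. They satisfy $B^TP^Tx=\gamma^2u$ and, since $e_1$ is the mean of $\xi$, also $Cx=M_0u$. Hence $x^TXx=\norm{M_0u}^2-\gamma^2\norm u^2<0$ for $u\neq0$. By Finsler's lemma, $X-2\omega\Omega^T\Omega\prec0$ for all large $\omega$, which is (iv).

Suppose that (ii) fails along a sequence $\omega\to\infty$. By (\ref{eq:det}), there are points $s_\omega$ with $\operatorname{Re}s_\omega\geq0$ at which $G_\omega^TG_\omega$ has the eigenvalue $\gamma^2$. Then $\norm{G_\omega(s_\omega)}\geq\gamma$, so $\min_j|s_\omega+1-ij\omega|$ is bounded by (\ref{eq:Gomega}). Along a subsequence and for a fixed $j$, we thus have $s_\omega+1-ij\omega\to\sigma$ with $\operatorname{Re}\sigma\geq1$, and $G_\omega(s_\omega)\to M_j/\sigma$. It follows that $\gamma^2\sigma^2$ is an eigenvalue of $M_j^TM_j$. By hypothesis it is real, which forces $\sigma$ to be real. But then $\gamma^2\sigma^2>1$, a contradiction.
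\end{proof}

We apply Lemma \ref{lem:realize} to two families of polynomials. The first is available for every pair of cones. Like the necessity arguments in \cite[Theorem 4.1]{messerschmidt}, it is built from rank-one maps.

\begin{lemma} \label{lem:rankone}
For all proper $K_u,K_z$ and every integer $d\geq1$, some $M$ satisfies all hypotheses of Lemma \ref{lem:realize}, including that of part b), with $\norm{M_1}=\rho\,d/(d+1)$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:angle} a), there are vectors with $z_0\pm z_1\in K_z$, $y_0\pm y_1\in K_u^*$, $\norm{z_0}=\norm{y_0}=1$, $\norm{z_1}=\tau(K_z)$ and $\norm{y_1}=\tau(K_u^*)$. The matrices $X_0=z_0y_0^T$ and $X_1=z_1y_1^T$ have norms $1$ and $\rho$, and
$$2(X_0\pm X_1)=(z_0+z_1)(y_0\pm y_1)^T+(z_0-z_1)(y_0\mp y_1)^T$$
maps $K_u$ into $K_z$. The Fej\'er kernel
\begin{equation} \label{eq:fejer}
\Phi_d(\theta)=\sum_{|j|\leq d}\Big(1-\frac{|j|}{d+1}\Big)e^{ij\theta}
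\end{equation}
is nonnegative, so $K_u$ is also mapped into $K_z$ by
$$M(\theta)=\tfrac12\Phi_d(\theta-\tfrac\pi2)(X_0+X_1)+\tfrac12\Phi_d(\theta+\tfrac\pi2)(X_0-X_1).$$
Its coefficients are
$$M_j=\Big(1-\frac{|j|}{d+1}\Big)\Big(\cos\frac{j\pi}2\,X_0-i\sin\frac{j\pi}2\,X_1\Big).$$
Thus $M_0$ and $M_1$ have the stated norms. Each $M_j^TM_j$ is real and symmetric, with $M_j^TM_j\preceq I$ for even $j$ and $M_j^TM_j\preceq0$ for odd $j$.
\end{proof}

The second family is designed to make (\ref{eq:major}) nearly an equality. Each harmonic of $|\cos\theta|$ receives coordinates of its own, a device in the spirit of Krivine's work on Grothendieck's inequality \cite{krivine}.

\begin{lemma} \label{lem:extremal}
Let $d\geq1$ be an integer, $R\geq1$ and $h_0=\frac2\pi\cdot\frac{2d+2}{2d+1}$. There is a proper cone $K\subseteq\R^{2d+3}$ with the following properties.
\begin{enumerate}
\item[a)] $\tau(K^*)^2\leq R^2+5dR+1$.
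\item[b)] For $(K_u,K_z)=(K,K^*)$, some $M$ satisfies all hypotheses of Lemma \ref{lem:realize}, including that of part b), with $\norm{M_1}=R^2/h_0$.
\item[c)] $\kappa(\R_+,K^*)\geq R/(\sqrt2\,h_0)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $K$ be the convex cone generated by the curve
$$\zeta(\theta)=\big(R,\ r(\theta),\ \sqrt R\,r(2\theta),\ \sqrt R\,r(4\theta),\ \dots,\ \sqrt R\,r(2d\theta)\big).$$
The curve is compact, spans $\R^{2d+3}$ and has constant positive first coordinate, so $K$ is proper.

a) Let $a\pm b\in K^*$ with $\norm a=1$, and split $b=(b_0,b_1,b_2,b_4,\dots,b_{2d})$ according to the blocks of $\zeta$. Then $|b^T\zeta(\theta)|\leq a^T\zeta(\theta)$ for all $\theta$. The right side has mean at most $R$, so every Fourier coefficient of $b^T\zeta$ has modulus at most $R$. The coefficients of order $0$ and $2j$ have moduli $R|b_0|$ and $\sqrt R\norm{b_{2j}}/2$, whence $b_0^2\leq1$ and $\norm{b_{2j}}^2\leq4R$ for $1\leq j\leq d$. For the remaining block,
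$$2b_1^Tr(\theta)=b^T\big(\zeta(\theta)-\zeta(\theta+\pi)\big)\leq a^T\big(\zeta(\theta)+\zeta(\theta+\pi)\big)\leq2\sqrt{R^2+dR}$$
for all $\theta$, so $\norm{b_1}^2\leq R^2+dR$. Altogether $\norm b^2\leq R^2+5dR+1$, and the equality case of Lemma \ref{lem:angle} a) gives the claim.

b) We have the Fourier expansion
$$|\cos\theta|=\frac2\pi+\sum_{j\geq1}h_j\cos2j\theta,\qquad h_j=\frac4\pi\cdot\frac{(-1)^{j+1}}{4j^2-1}\quad(j\geq1),$$
and $\sum_{j>d}|h_j|=\frac2{\pi(2d+1)}=h_0-\frac2\pi$. Therefore $h(\theta)=\sum_{j=0}^dh_j\cos2j\theta$ satisfies $h(\theta)\geq|\cos\theta|$. With
$$D=\frac1{h_0}\diag\big(h_0,\ R^2I_2,\ Rh_1I_2,\ \dots,\ Rh_dI_2\big),$$
we obtain
$$\zeta(\phi)^TD\zeta(\theta)=\frac{R^2}{h_0}\big(h(\theta-\phi)+\cos(\theta-\phi)\big)\geq0,$$
that is, $DK\subseteq K^*$. The rotation $U(\theta)=\diag(1,e^{J\theta},e^{2J\theta},e^{4J\theta},\dots,e^{2dJ\theta})$ maps $\zeta(\phi)$ to $\zeta(\phi+\theta)$. Hence $M(\theta)=DU(\theta)$ maps $K$ into $K^*$.

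To find its coefficients, write $e^{J\theta}=Ee^{i\theta}+\bar Ee^{-i\theta}$, where $E=\frac12(I-iJ)$ satisfies $\norm E=1$ and $E^TE=0$. Then $M_0=e_1e_1^T$. For $j\neq0$, the matrix $M_j$ is block diagonal with at most one nonzero block, which is a multiple of $E$ or $\bar E$, so $M_j^TM_j=0$. The nonzero block of $M_1$ is $(R^2/h_0)E$.

c) The vector polynomial $D\zeta(\theta)/R$ takes values in $K^*$. Its coefficient of order $0$ is $e_1$, and that of order $1$ has the single nonzero block $\frac R{2h_0}(1,-i)^T$. Now apply Lemma \ref{lem:realize} a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm:sharp}]
a) The upper bound is Theorem \ref{thrm:gain}. The lower bound follows from Lemmas \ref{lem:realize} a) and \ref{lem:rankone} as $d\to\infty$.

b) Suppose that $S_u,S_z\succeq I$ are symmetric and that $S_uK_u^*$ and $S_zK_z$ are subdual. If $(A,B,C)$ is stable and monotone with respect to $(K_u,K_x,K_z)$, then $(A,BS_u,S_zC)$ is so with respect to $(S_u^{-1}K_u,K_x,S_zK_z)$. Since $(S_u^{-1}K_u)^*=S_uK_u^*$, the factor in Theorem \ref{thrm:gain} is $1$ for the new system. Thus $\norm G_\infty\leq\norm{S_zGS_u}_\infty=\norm{S_zG(0)S_u}$, and
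\begin{equation} \label{eq:scale}
\kappa\leq\norm{S_u}\norm{S_z}.
\end{equation}
In view of a), it remains to find, for $K=K_u^*$ and $K=K_z$, a symmetric $S\succeq I$ of norm $\tau=\tau(K)$ such that $SK$ is subdual. If $K$ is subdual, take $S=I$. If $K$ is axially symmetric about $\eta$, take $S=I+(\tau-1)\eta\eta^T$. Every $x\in K$ has the form $s\eta+b$ with $s\geq0$, $\eta^Tb=0$ and $s\eta\pm b\in K$, so $\norm b\leq\tau s$ by Lemma \ref{lem:angle} a). For two such vectors, $(Sx)^T(Sx')=\tau^2ss'+b^Tb'\geq0$, as required.

c) By a), $\kappa\leq\frac\pi2\rho$. For the pair $(K,K^*)$ of Lemma \ref{lem:extremal} we have $\rho=\tau(K^*)^2$, and Lemma \ref{lem:realize} a) gives
\begin{equation} \label{eq:ratio}
\frac\kappa\rho\geq\frac{\norm{M_1}}\rho\geq\frac\pi2\cdot\frac{2d+1}{2d+2}\cdot\frac{R^2}{R^2+5dR+1}.
\end{equation}
For $R=d^2$ and $d\to\infty$, the right side tends to $\pi/2$. The last assertion in c) follows because $1+c(\rho-1)\leq\max\{1,c\}\rho$.

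d) Let $m=1$. After a change of sign we may assume $K_u=\R_+$, so that $g(t)\in K_z$ and $\rho=\tau(K_z)$. For fixed $\omega$, define
$$b(\phi)=\int_0^\infty\operatorname{sgn}\big(\cos(\phi-\omega t)\big)\,g(t)\dd t.$$
Then $G(0)\pm b(\phi)\in K_z$, so $\norm{b(\phi)}\leq\rho\norm{G(0)}$ by Lemma \ref{lem:angle} a). The Fourier coefficients of $b$ of order $\pm1$ are $\frac2\pi G(\pm i\omega)$, and Bessel's inequality yields $\frac8{\pi^2}\norm{G(i\omega)}^2\leq\rho^2\norm{G(0)}^2$. Hence $\kappa/\rho\leq\pi/(2\sqrt2)$. For $l=1$, apply the same argument to $g^T$ and $K_u^*$.

Conversely, parts a) and c) of Lemma \ref{lem:extremal} show that the pair $(\R_+,K^*)$ has
$$\frac\kappa\rho\geq\frac{R}{\sqrt2\,h_0\sqrt{R^2+5dR+1}},$$
and this tends to $\pi/(2\sqrt2)$ for $R=d^2$ and $d\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thrm:converse}]
a) Choose $d$ with $\rho\,d/(d+1)>c$ and combine Lemmas \ref{lem:rankone} and \ref{lem:realize} b).

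b) By (\ref{eq:ratio}), the polynomial in Lemma \ref{lem:extremal} b) has $\norm{M_1}>c\rho$ for suitable $d$ and $R$. Apply Lemma \ref{lem:realize} b) with $c\rho$ in place of $c$.

c) Take $K_x=\R^2_+$ and $A=-I$. Condition (v) then asks for entrywise positive $p,q$ with $\gamma^{-2}BB^Tq<p$ and $C^TCp<q$ entrywise. Since $\rho>1$, at least one of $K_z$ and $K_u^*$ is not subdual.

In the first case, choose $z,z'\in K_z$ with $z^Tz'<0$ and a nonzero $y\in K_u^*$. Let $C$ have columns $z,z'$ and let $B^T$ have columns $y,0$. The system is monotone, $G(s)=zy^T/(s+1)\neq0$, and (v) reads
\begin{align*}
\gamma^{-2}\norm y^2q_1&<p_1,&0&<p_2,\\
\norm z^2p_1+z^Tz'\,p_2&<q_1,&z^Tz'\,p_1+\norm{z'}^2p_2&<q_2.
\end{align*}
For any $\gamma>0$, this is satisfied by taking $q_1=1$ and then $p_1$, $p_2$, $q_2$ sufficiently large, in that order.

In the second case, choose $y,y'\in K_u^*$ with $y^Ty'<0$ and a nonzero $z\in K_z$. Let $B^T$ have columns $y,y'$ and let $C$ have columns $z,0$. The transfer function is again $zy^T/(s+1)$, and (v) is satisfied by taking $p_1=1$ and then $q_1$, $q_2$, $p_2$ sufficiently large, in that order.
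\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exact}]
Statement a) says that $\rho=1$ and statement b) that $\kappa=1$. These are equivalent by Theorem \ref{thrm:sharp} a). If $\rho=1$, then c) holds by Theorem \ref{thrm:brl} b). If $\rho>1$, then Theorem \ref{thrm:converse} a) with $c=1$ gives a system that satisfies (ii) but not (i).
\end{proof}

\section{Conclusions} \label{sec:conclusions}
We have extended the $H_\infty$ analysis of stable monotone systems without direct term from self-dual cones to all proper cones. The state cone turns out to have no bearing on the guaranteed accuracy of the static gain. What matters is the number $\rho$, formed from two angles: the worst relative excess of the $H_\infty$ norm over the static gain lies between $\rho-1$ and $\frac\pi2(\rho-1)$, and neither constant can be improved uniformly over all cones. The Hurwitz test and the nonsymmetric Riccati inequality of \cite{vladu} obey the same upper estimate. The conic inequalities behave differently, since they are exact for $\rho=1$ and give no bound at all for $\rho>1$.

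Our construction approaches $\pi/2$ only as the dimension and $\rho$ grow. We have not determined the largest value of $\kappa$ at a prescribed $\rho>1$, and Theorem \ref{thrm:sharp} locates it only within the interval above. It would also be useful to have a replacement for the conic inequalities whose loss on general cones depends on $\rho$ alone.

\begin{thebibliography}{99}

\bibitem{angeli} D. Angeli and E. D. Sontag. Monotone control systems. \emph{IEEE Transactions on Automatic Control} 48.10 (2003), pp. 1684--1698.

\bibitem{barker} G. P. Barker and J. Foran. Self-dual cones in Euclidean spaces. \emph{Linear Algebra and its Applications} 13 (1976), pp. 147--155.

\bibitem{batty} C. J. K. Batty and D. W. Robinson. Positive one-parameter semigroups on ordered Banach spaces. \emph{Acta Applicandae Mathematicae} 2 (1984), pp. 221--296.

\bibitem{ebihara} Y. Ebihara, D. Peaucelle and D. Arzelier. LMI approach to linear positive system analysis and synthesis. \emph{Systems \& Control Letters} 63 (2014), pp. 50--56.

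\bibitem{iusem} A. Iusem and A. Seeger. On pairs of vectors achieving the maximal angle of a convex cone. \emph{Mathematical Programming} 104 (2005), pp. 501--523.

\bibitem{krivine} J.-L. Krivine. Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. \emph{Advances in Mathematics} 31 (1979), pp. 16--30.

\bibitem{lu} X. Lu, Y. Chen, B. Zhu, J. Shen, B. Du, Y. Chen and J. Lam. KYP lemma for cone-preserving systems and its applications to controller design. \emph{IEEE Transactions on Automatic Control} 69.12 (2024).

\bibitem{mason} O. Mason. A note on diffusive solutions of the Lyapunov and Riccati inequalities for quasi-monotone (QM) mappings on cones. arXiv:2602.17828 (2026).

\bibitem{messerschmidt} M. Messerschmidt. Normality of spaces of operators and quasi-lattices. arXiv:1307.1415 (2013).

\bibitem{rantzer} A. Rantzer. Scalable control of positive systems. \emph{European Journal of Control} 24 (2015), pp. 72--80.

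\bibitem{schneider2006} H. Schneider and B.-S. Tam. Matrices leaving a cone invariant. In: \emph{Handbook of Linear Algebra}, ed. L. Hogben. Chapman \& Hall, 2006.

\bibitem{schneider1970} H. Schneider and M. Vidyasagar. Cross-positive matrices. \emph{SIAM Journal on Numerical Analysis} 7.4 (1970), pp. 508--519.

\bibitem{shen2017gain} J. Shen and J. Lam. Input--output gain analysis for linear systems on cones. \emph{Automatica} 77 (2017), pp. 44--50.

\bibitem{shen2017brl} J. Shen and J. Lam. Some extensions on the bounded real lemma for positive systems. \emph{IEEE Transactions on Automatic Control} 62.6 (2017), pp. 3034--3038.

\bibitem{tanaka2012} T. Tanaka. \emph{Symmetric formulation of the Kalman--Yakubovich--Popov lemma and its application to distributed control of positive systems}. PhD thesis, University of Illinois at Urbana-Champaign, 2012.

\bibitem{tanaka2011} T. Tanaka and C. Langbort. The bounded real lemma for internally positive systems and H-infinity structured static state feedback. \emph{IEEE Transactions on Automatic Control} 56.9 (2011), pp. 2218--2223.

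\bibitem{tanaka2013} T. Tanaka, C. Langbort and V. Ugrinovskii. DC-dominant property of cone-preserving transfer functions. \emph{Systems \& Control Letters} 62.8 (2013), pp. 699--707.

\bibitem{vladu} E. Vladu. Stability and performance analysis on self-dual cones. arXiv:2411.12100 (2024).

\bibitem{vladu2026} E. Vladu, A. Megretski and A. Rantzer. On integral linear constraints on convex cones. arXiv:2604.01511 (2026).

\bibitem{vladurantzer} E. Vladu and A. Rantzer. A cone-preserving solution to a nonsymmetric Riccati equation. arXiv:2411.14470 (2024).

\bibitem{zhou} K. Zhou and J. C. Doyle. \emph{Essentials of Robust Control}. Prentice Hall, 1998.

\end{thebibliography}

\end{document}
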